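# Packing identical bricks into a box is NEXP-complete in dimension 32

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pallet loading problem asks how many copies of one brick fit into a given box when orthogonal rotations are allowed. In dimension $d$ an instance consists of $2d$ integers, written in binary, and it has been open whether the decision version belongs to NP. We show that for every fixed $d\ge 32$ it is NEXP-complete, even if one only asks whether the copies can fill the box completely. In these dimensions the problem is therefore not in NP, with no unproved assumption. Moreover, for no fixed $0<\tau<1$ can the optimum $\mathrm{OPT}$ be computed in polynomial time within an additive error $\mathrm{OPT}^{1-\tau}$. Dimensions $2\le d\le 31$, including the classical planar case, remain open.

## 1. Introduction

The pallet loading problem in dimension $d$ is the following.

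> **PLP$d$** Given positive integers $a_1,\dots,a_d$ and $A_1,\dots,A_d$, what is the largest number of copies of the brick $a_1\times\dots\times a_d$ that can be packed into the box $A_1\times\dots\times A_d$?

The copies are parallel to the axes, and each may have its sides permuted arbitrarily. We consider two related decision problems.

> **FPLP$d$** Given the same data and an integer $n$, can $n$ copies be packed?

> **BT$d$** Given the same data, can the box be tiled by copies of the brick?

The dimension is fixed and all numbers are written in binary. A packing may thus contain exponentially many bricks.

Filippi and Agnetis [8] single out two packing problems whose input is a fixed number of integers and whose membership in NP was unknown. The first is bin packing with a fixed number of weights, for which they give an asymptotically exact algorithm. It was later placed in NP by Eisenbrand and Shmonin [7] and in P by Goemans and Rothvoss [10]. Koana and Kumabe [16] recently proved it fixed-parameter tractable. The second is pallet loading, where the question has stayed open [6, 19]. In the plane, the guillotine version is polynomial [23], and small instances can be solved exactly [18].

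The tiling problem goes back to de Bruijn [3]. Divisibility conditions decide it in the plane [3, 15]. They also decide it in every dimension when all sides of the box are large enough in terms of the brick, by results of Katona and Szász [13] and Barnes [2]; see also King [14].

Known hardness results rely on richer objects. Allen and Iacono [1] encode a circuit in the shape of a nonconvex tile. Pak and Yang [21], and recently Yang and Shen [24], use several rectangles and encode a formula in the boundary of the region. Gottesman and Irani [11] obtain NEXP-completeness with a fixed set of Wang tiles. We know of no earlier hardness result for one brick and one box.

We prove that BT$d$ and FPLP$d$ are NEXP-complete for every fixed $d\ge32$ (Theorem 1). Since $\mathrm{NP}\ne\mathrm{NEXP}$ [4], no way of describing packings, however compact, yields polynomial-size certificates that can be checked in polynomial time. In the same dimensions, no polynomial algorithm approximates the optimum within an additive error $\mathrm{OPT}^{1-\tau}$, for any fixed $0<\tau<1$ (Theorem 2). Thus none of the positive results for bin packing carries over to pallet loading in general fixed dimension. Our proof does not reach $d<32$.

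The approach is as follows. All but three sides of the box are multiples of every side of the brick. What remains is a three-dimensional box, to be tiled by boxes with three *different* sides taken from a list of 32 lengths. This prohibition forces every planar section to contain a staircase, and the position of its steps behaves like the memory of a small counter machine. In one family of sections, each machine chooses a vertex of an exponentially large graph. The transversal family checks that the chosen vertices are independent.

Several ingredients are borrowed. Treating lengths as independent symbols is Dehn's method [5]. Slabs whose remaining sides are common multiples are standard in brick tiling [14]. Storing information in the displacement of a tile is the device of [21], where the supporting pattern is imposed by a jagged boundary. Periodic formulas were studied by Marathe et al. [17]. Nguyen and Pak [20] encode a hard instance in a bounded number of integers, and Greenfeld and Tao [12] simulate many constraints with one tile in higher dimension, both by methods different from ours.

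Section 2 contains two preliminary reductions. Section 3 analyzes the planar sections. Section 4 gives the construction and proves the theorems. Section 5 discusses what remains open.

## 2. Preliminaries

We denote by $\mathrm{OPT}$ the optimal value of an instance of PLP$d$.

*Remark 1.* Rounding down the coordinates of all bricks preserves feasibility of a packing, and the number of bricks is at most the volume of the box. Hence FPLP$d$ and BT$d$ are in NEXP.

Given a set $E$ of positive integers, an *$E$-box* is a three-dimensional box whose sides are three different elements of $E$.

**Lemma 1.** *Let $E=\{a_1,\dots,a_d\}$ consist of $d\ge4$ different positive integers with a common multiple $L$. Let $V=A_1A_2A_3$, and consider the box $A_1\times A_2\times A_3\times L\times\dots\times L$ in dimension $d$. If $A_1\times A_2\times A_3$ can be tiled by $E$-boxes, then this box can be tiled by the brick $a_1\times\dots\times a_d$. Otherwise every packing leaves at least a fraction $1/V$ of it uncovered.*

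*Proof.* The product of an $E$-box and $[0,L]^{d-3}$ is tiled by parallel copies of the brick. This gives the first claim. Conversely, fix the last $d-3$ coordinates at generic values. The resulting section of a packing is a packing of $E$-boxes. All volumes in it are integers, so if it is not a tiling it misses volume at least 1. Integration gives the second claim. □

A *formal length* is a rational linear combination of the sixteen symbols
$$p,\ q,\ \varepsilon,\ \eta,\ \eta',\ \zeta,\ \zeta',\ \gamma_1,\ \gamma_2,\ w,\ e_1,\dots,e_6 .$$
We write $x[s]$ for the coefficient of the symbol $s$ in $x$. Let $\nu$ be the linear form equal to $0$ on $e_1,\dots,e_6$, to $2$ on $p$ and $q$, and to $1$ on the other symbols.

**Lemma 2.** *Let a finite set $E$ of formal lengths containing $p,q,\varepsilon$ be given, together with three formal lengths called sides. Suppose that $\nu$ is positive on all of them. In polynomial time we can compute a linear form, called the value, such that:*

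(i) *the elements of $E$ and the sides have integer values greater than 1, different elements of $E$ have different values, and $p$ and $q$ have larger values than $\varepsilon$;*

(ii) *if two sums of elements of $E$ have the same value, not exceeding that of the longest side, then they are formally equal; and a sum with the value of a side is formally equal to that side.*

*Proof.* Multiply all given lengths by a common denominator, so that their coefficients $x_1,\dots,x_{16}$ are integers. Let $H$ bound the absolute values of these coefficients and of $\nu$ on the given lengths. Put $\Omega=8H^2$, and give $x$ the value
$$\Omega^{16}\nu(x)+\sum_{l=1}^{16}x_l\Omega^{l-1}.$$
On a given length the second term has absolute value at most $\Omega^{16}/4$. So all these values lie between $\frac34\Omega^{16}$ and $(H+\frac14)\Omega^{16}$, and $p,q$ exceed $\varepsilon$.

A sum as in (ii) has at most $2H$ terms. The difference of two such sums, or of a sum and a side, therefore has coefficients of absolute value at most $4H^2<\Omega$. If its value is zero, repeated reduction modulo $\Omega$ shows that all its coefficients vanish. The same argument applies to the difference of two elements of $E$. □

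From now on we identify formal lengths with their values. In a tiling by $E$-boxes, the lengths met by a generic axis-parallel line add up *formally* to the corresponding side.

## 3. Two different sides

We first study a rectangle $T\times(Np+\varepsilon)$, with $N\ge6$, tiled by rectangles with sides in $E$. We assume that $p+\varepsilon\in E$, that values come from Lemma 2 with $T$ and $Np+\varepsilon$ among the sides, and that the following conditions hold for a positive integer $\kappa$.

(a) $T[p]=N$, $T[\eta]=N-1$, $T[\zeta]=2$, and $T[\varepsilon]=0$.

(b) A sum of elements of $E$ equal to $Np+\varepsilon$ consists either of $N$ terms $p$ and one term $\varepsilon$, or of $N-1$ terms $p$ and one term $p+\varepsilon$.

(c) Every $x\in E$ has $x[\varepsilon]\ge0$. Every $x\ne p$ with $x[\varepsilon]=0$ is of one of three kinds:

- a *filler*, with $x[p]=x[\eta]>0$ and $x[\zeta]>0$;
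- a *link*, with $x[p]=x[\zeta]=0$ and $x[\eta]=1/\kappa$;
- a *neutral* length, with $x[p]=x[\eta]=0$ and $x[\zeta]\in\{0,1\}$.

By (a) and (c), the width of every tile is $p$ or is of one of these kinds. We name tiles after their widths.

For $0\le t<N$, *row $t$* is the set of tiles of height $p$ or $p+\varepsilon$ whose bottom is at $tp$ or $tp+\varepsilon$. The *chain* is the set of tiles of height $\varepsilon$ or $p+\varepsilon$. By (b), a generic vertical line meets exactly one tile of each row and exactly one tile of the chain. Thus each row, and also the chain, is ordered from left to right and has total width $T$. Row $t$ consists of the tiles met by any horizontal line strictly between $tp+\varepsilon$ and $(t+1)p$.

### 3.1. Two key lemmas

**Lemma 3.** *Consider a tiling with no $p\times p$ tile.*

(i) *Each row contains exactly one tile of width $p$, its* marker*, and this tile belongs to the chain. The other tiles of a row are fillers or neutral. The other tiles of the chain are links or neutral.*

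(ii) *Number the markers $0,\dots,N-1$ from left to right, and let $\xi_t$ be the abscissa of the left side of marker $t$. The chain has exactly $\kappa$ links between any two consecutive markers, and no other links. Moreover, $\xi_t[\zeta]=1$ for $1\le t\le N-2$.*

(iii) *Either marker $t$ lies in row $t$ for all $2\le t\le N-3$, or it lies in row $N-1-t$ for all these $t$.*

*Proof.* (i) The form $x[\eta]-x[p]$ equals $-1$ on $T$ and on $p$. It is positive on links and zero on the other widths. Hence each row contains a tile of width $p$. Such a tile cannot have height $p$, so it belongs to the chain. Since $T[p]=N$, the chain contains exactly $N$ tiles of width $p$ and no filler. Each row therefore has exactly one tile of width $p$, and so it has no link.

(ii) By Lemma 2, $\xi_t$ can be computed either along the chain or along the row of marker $t$. The chain gives $\xi_t[p]=t$, and the row gives $\xi_t[\eta]=\xi_t[p]$. So $\kappa t$ links precede marker $t$, out of a total of $\kappa(N-1)$.

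The chain also shows that $\xi_t[\zeta]$ is an integer. If $1\le t\le N-2$, the row has a positive coefficient of $p$, and hence a filler, on each side of its marker. Thus $0<\xi_t[\zeta]<2$.

(iii) Suppose that the row of marker $s$ lies strictly between the rows of markers $t$ and $t+1$. We claim that $s\in\{0,N-1\}$.

At a generic abscissa, the tile of the chain is below this row, in it, or above it. The tile of the row at that abscissa reveals which case occurs: it is raised by $\varepsilon$, it has height $p+\varepsilon$, or neither. Markers $t$ and $t+1$ are on opposite sides of the row. Hence some $\xi$ with $\xi_t+p\le\xi\le\xi_{t+1}$ separates two tiles of the chain and also two tiles of the row. The chain shows that $\xi[p]=t+1$ and that $\xi[\zeta]$ is an integer.

Assume $s<t$. The part of the row between its marker and $\xi$ has $p$-coefficient $t-s>0$. The part to the right of $\xi$ has $p$-coefficient $N-t-1>0$. Both parts contain fillers, so $\xi_s[\zeta]<\xi[\zeta]\le1$. By (ii), $s=0$. If $s>t+1$, reflection gives $s=N-1$. This proves the claim.

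It follows that the rows of markers $1,\dots,N-2$ occur in monotone order, say from bottom to top. The row of marker 2 is not between those of markers 0 and 1, so marker 0 lies below marker 2. Likewise, marker $N-1$ lies above marker $N-3$. This proves (iii). □

We turn to the converse. A *list* is a sequence of elements of $E$ with sum $T$. We lay its entries consecutively along $[0,T]$. Lists $\Lambda_0,\dots,\Lambda_{N-1}$ form a *staircase for $p$* if each $\Lambda_t$ contains $p$ exactly once, starting at abscissa $\xi_t$, and each difference $\xi_t-\xi_{t-1}-p$ is a sum of links.

Give each entry of $\Lambda_t$ a vertical interval as follows. Its lower end is $tp+\varepsilon$ if the entry precedes $p$ and $t>0$, and is $tp$ otherwise. Its upper end is $(t+1)p$ if the entry follows $p$ and $t<N-1$, and is $(t+1)p+\varepsilon$ otherwise.

**Lemma 4.** *The rectangles obtained from a staircase have height $p$ or $p+\varepsilon$, and those of width $p$ have height $p+\varepsilon$. They are completed to a tiling by links of height $\varepsilon$, all lying to the left of $\xi_{N-1}$.*

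*Proof.* The heights follow from the definition. The top of $\Lambda_{t-1}$ drops from $tp+\varepsilon$ to $tp$ at abscissa $\xi_{t-1}+p$. The bottom of $\Lambda_t$ makes the same drop at $\xi_t$. So the rectangles do not overlap, and the uncovered regions are the strips $[\xi_{t-1}+p,\xi_t]\times[tp,tp+\varepsilon]$. Each strip can be filled with links. □

### 3.2. Crossing two staircases

Suppose now that the assumptions of this section also hold with $(q,\eta',\zeta',K)$ in place of $(p,\eta,\zeta,N)$. We consider the box
$$B=T\times(Np+\varepsilon)\times(Kq+\varepsilon),$$
with coordinates $x,y,z$.

**Lemma 5.** *Let lists $\Lambda_{tj}$ be given for $0\le t<N$ and $0\le j<K$. Suppose that they form a staircase for $p$ when $j$ is fixed, and a staircase for $q$ when $t$ is fixed. Suppose also that, for some $X$, every entry $p$ ends at or before $X$ and every entry $q$ starts at or after $X$. Then $B$ can be tiled by $E$-boxes.*

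*Proof.* Turn each entry into a box. Its $y$-interval comes from its staircase for $p$, and its $z$-interval from its staircase for $q$.

An entry that meets the region $x<X$ precedes $q$. Its $z$-interval therefore depends only on $j$, and these $K$ intervals partition $[0,Kq+\varepsilon]$. In each of the $K$ layers, Lemma 4 fills the region $x<X$ after adding links of $y$-side $\varepsilon$, all contained in that region. Symmetrically, an entry that meets $x>X$ follows $p$, so its $y$-interval depends only on $t$. That region is filled after adding links of $z$-side $\varepsilon$.

Every tile has its $y$-side in $\{p,p+\varepsilon,\varepsilon\}$ and its $z$-side in $\{q,q+\varepsilon,\varepsilon\}$, and these are never both $\varepsilon$. Its $x$-side has zero $\varepsilon$-coefficient. If the $x$-side is $p$, the $y$-side is $p+\varepsilon$. If the $x$-side is $q$, the $z$-side is $q+\varepsilon$. So the three sides are different. □

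## 4. The general case

### 4.1. A graph described by a periodic walk

Let $M$ and $k_1,\dots,k_m$ be integers with
$$2\le k_i\le M-2,\qquad k_i=k_{m+1-i}\qquad(1\le i\le m).\tag{1}$$
Extend $k_i$ with period $m$, and put $g_i=k_1+\dots+k_i\in\mathbb Z_M$, with $g_0=0$. Let $\Gamma$ be the graph on $\mathbb Z_M$ with edges $G_i=\{g_{i-1},g_i\}$, $i\ge1$. The sequence $G_i$ has period $mM$.

We start from the following NEXP-complete problem [9, 22]. Given a set of Wang tiles, one distinguished tile, and an integer $\ell$ in unary, can a square of side $R=2^\ell$ be tiled with the distinguished tile in its lower left corner?

**Lemma 6.** *From such an instance we can compute in polynomial time integers $M,k_1,\dots,k_m$ satisfying (1), and an integer $C\ge4$, such that $\Gamma$ has no isolated vertex and:*

(i) *if the square can be tiled, $\Gamma$ has an independent set of size $C$ not containing $0$;*

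(ii) *otherwise, $\Gamma$ has no independent set of size $C-2$.*

*Proof.* For each $l\in\mathbb Z$, let a vector $Y_l$ of Boolean variables encode a position in the square, a Wang tile, and some auxiliary values. A polynomial-size formula $\Phi_l=\Phi(Y_l,Y_{l+1},Y_{l+R})$, with $c\ge2$ clauses of three literals each, can express the following conditions:

- $Y_l$ encodes a valid tile, which is the distinguished one if the position is the lower left corner;
- the position in $Y_{l+1}$ follows that in $Y_l$ in the cyclic row-by-row order;
- the tile matches that of $Y_{l+1}$ on the right, except in the last column, and that of $Y_{l+R}$ above, except in the last row.

A tiling of the square gives an assignment of period $R^2$ satisfying all $\Phi_l$. Conversely, an assignment satisfying $2R^2$ consecutive formulas contains a complete pass through the square, and so gives a tiling.

Put $h=3c+1$ and define a graph on $\mathbb Z$. Place the literal occurrences of $\Phi_l$ at $2hl+1,\dots,2hl+3c$. As in the usual reduction to independent set, join two occurrences if they are in the same clause or contradict each other. Add the image of this graph under $x\mapsto-x$. The remaining integers are the multiples of $h$; call them *hubs*. Join each hub to all other integers at distance less than $h$. The graph is invariant under $x\mapsto-x$ and $x\mapsto x+2h$. Its edges have length at most $2h(R+1)$.

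Put $M=16hR^2$ and $C=16cR^2$, and reduce the graph modulo $M$. A periodic satisfying assignment selects one true literal from each clause. Together with their mirror images, these form an independent set of size $C$ without hubs.

Conversely, $\mathbb Z_M$ splits into $16R^2$ groups $\{lh,\dots,lh+3c\}$, each consisting of a hub and $c$ triangles. An independent set has at most $c$ vertices in a group, and equality requires one vertex from each triangle. If its size is $C-2$, equality fails in at most two groups. It then holds in the groups of at least $4R^2-1\ge2R^2$ cyclically consecutive formulas. These formulas are simultaneously satisfiable, so the square can be tiled.

It remains to describe the graph by a walk. In $\mathbb Z$, start at $0$. For each $x\in\{1,\dots,3c\}$, go to $x$, traverse each edge at $x$ in both directions, and return to $0$. Then go to $h$ through $1$. This walk has polynomial length and contains a representative of every edge under the two symmetries.

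Continue with the same increments in reverse order. This traces backward the image of the walk under $x\mapsto2h-x$, and ends at $2h$. The periodic repetition of the resulting palindrome traverses exactly the edges of the graph modulo $M$.

The increments $k$ satisfy $1\le|k|\le M/4$. Finally, relabel the vertices by multiplying by $M/2+1$, which is a unit modulo $M$. An even increment is unchanged, and an odd increment becomes $k+M/2$. All residues now lie between $2$ and $M-2$, as (1) requires. □

### 4.2. The thirty-two lengths

Fix the data of Lemma 6, and set
$$Q=M^m-1,\qquad r_i=\sum_{l=1}^m k_{i+l}M^{m-l}\quad(i\ge0).$$
Then $r_i$ has period $m$, and
$$0\le r_i\le Q-1,\qquad r_i=Mr_{i-1}-k_iQ.\tag{2}$$
Thus repeated multiplication by $M$ modulo $Q$ reads the whole walk from the single integer $r_0$. We also set
$$K=C+2,\qquad I=2mM^2K,\qquad N=2I+2,$$
$$\mu=N+4Q+3K,\qquad \kappa=2(Q-1)MK+1.$$
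Since $mM$ divides $I$, we have $r_I=r_0$ and $g_I=0$. By (1), $g_{I-i}=-g_i$, and hence
$$G_{I+1-i}=-G_i\qquad(1\le i\le I).\tag{3}$$

We use the abbreviations
$$\rho=e_1+e_2,\quad \rho'=e_3+e_4,\quad \pi=(Q-1)(e_2-e_4),\quad \delta=\gamma_1-\gamma_2,\quad \beta=e_5+\delta,$$
$$S(r,r',\theta,b)=(Q-1)e_4+r\rho+r'\rho'+\theta\pi+be_5,$$
$$u=\frac{\zeta+p+\eta}{\mu},\qquad u'=\frac{\zeta'+q+\eta'}{\mu},$$
$$\alpha_1=\frac{\eta+\pi-\beta}{\kappa},\qquad \alpha_2=\frac{\eta-\pi}{\kappa},\qquad \alpha'=\frac{\eta'+e_6}{\kappa}.$$
Three lengths deserve a name:
$$F=u-e_5+Kw,$$
$$Z=\zeta+S(r_0,0,0,0)=\zeta+r_0\rho+(Q-1)e_4,$$
$$Z^*=\zeta+(Q-1)(\rho+\rho')-S(0,r_0,1,0)=\zeta+(Q-1)e_1+(Q-1-r_0)\rho'.$$

The set $E$ consists of the following 32 formal lengths.

| Role | Lengths | Number |
|---|---|---|
| Basic | $p,\ q,\ \varepsilon,\ p+\varepsilon,\ q+\varepsilon$ | 5 |
| Fillers for $p$ | $u,\ u+p+\eta,\ u+e_1,\dots,u+e_5,\ F$ | 8 |
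| Links for $p$, first type | $\alpha_1,\ \alpha_1+\rho'-\rho,\ \alpha_1+\beta$ | 3 |
| Links for $p$, second type | $\alpha_2,\ \alpha_2+M\rho-\rho',\ \alpha_2+\delta-Q\rho,\ \alpha_2-M\delta$ | 4 |
| Fillers for $q$ | $u',\ u'+q+\eta',\ u'+Ke_6,\ u'+e_6+w$ | 4 |
| Links for $q$ | $\alpha',\ \alpha'+e_6$ | 2 |
| Others | $Z,\ Z^*,\ \gamma_1,\ \gamma_2,\ \zeta',\ w$ | 6 |

The box is $B=T\times(Np+\varepsilon)\times(Kq+\varepsilon)$, where $T=T_1+T_2+(2K-1)w$ and
$$T_1=Np+(N-1)\eta+2\zeta+(Q-1)(\rho+\rho')+(M-2)(\gamma_1+\gamma_2),$$
$$T_2=Kq+(K-1)\eta'+2\zeta'+2Ke_6.$$

The form $\nu$ is positive on all these lengths, so Lemma 2 applies. Conditions (a) and (c) of Section 3 hold for $p$ and for $q$ by inspection. In particular, $q$ and its fillers and links are neutral for $p$, and conversely.

To check (b) for $p$, note that the coefficients of $q,\eta,\eta',\zeta,\zeta'$ are nonnegative on $E$ and vanish on $Np+\varepsilon$. This leaves only $p,\varepsilon,p+\varepsilon,\gamma_1,\gamma_2,w$ as possible terms, and the last three are excluded by their own coefficients. The check for $q$ is the same.

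The sums of $\kappa$ links for $p$ of the first type, and of the second type, are respectively
$$\eta+\pi+l_1(\rho'-\rho)+(l_2-1)\beta,\tag{4}$$
$$\eta-\pi+l_1(M\rho-\rho')+l_2(\delta-Q\rho)-l_3M\delta,\tag{5}$$
where the $l$'s are nonnegative integers with sum at most $\kappa$. Note that $\kappa\ge Q+M$ and $\kappa\ge K$.

The intended meaning is this. Along a staircase for $p$, the coefficients of $e_1,\dots,e_4$ carry out the recurrence (2). The coefficient of $\gamma_1$ follows the position of the walk relative to a chosen vertex. When the walk reaches that vertex, the coefficient of $e_5$ must become nonzero, which requires the length $F$. A staircase for $q$ tolerates $F$ in only one of its inner lists.

### 4.3. From an independent set to a tiling

**Lemma 7.** *If $\Gamma$ has an independent set $\{v_1,\dots,v_C\}$ not containing $0$, then $B$ can be tiled by $E$-boxes.*

*Proof.* Put $v_0=v_{K-1}=v_1$. We construct the lists required by Lemma 5.

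*First part of the lists.* Fix $j$ and write $v=v_j$. For $1\le i\le I$, let $b_{2i-1}=b_{2i}$ be 1 if $v\in G_i$ and 0 otherwise. Let $b_0=b_{N-1}=0$. Define $D_t\in\{0,\dots,M-1\}$ by
$$D_t\equiv g_{\lfloor t/2\rfloor}+b_t-v-1\pmod M .$$
We claim that $D_t\le M-2$, that is, $v\ne g_{\lfloor t/2\rfloor}+b_t$. For $t=0$ and $t=N-1$ this says $v\ne0$. For the other $t$ it is clear if $b_t=0$. If $b_t=1$, equality would give an edge whose endpoints differ by 1, contrary to (1).

Consequently $D_t-D_{t-1}=b_t-b_{t-1}$ for odd $t$, and $D_{2i}-D_{2i-1}\in\{k_i,k_i-M\}$. Put
$$\sigma_{2i}=S(r_i,0,0,b_{2i}),\qquad \sigma_{2i+1}=S(0,r_i,1,b_{2i+1}),$$
$$\xi_t=t(p+\eta)+\zeta+\sigma_t+D_t\gamma_1+(M-2-D_t)\gamma_2 .$$
For $t=2i+1$, the difference $\xi_t-\xi_{t-1}-p$ has the form (4), with $l_1=r_i$ and $l_2\le2$. For $t=2i$, by (2), it has the form (5), with $l_1=r_{i-1}$, $l_2=k_i$ and $l_3\le1$. In both cases it is a sum of links.

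We now write $\xi_t$ as a sum of elements of $E$. The coefficients of $\gamma_1$ and $\gamma_2$ are supplied by copies of these two lengths. For $t=0$ the remainder is $Z$. For $t\ge1$ it is a sum of $\mu$ fillers: $t-1$ copies of $u+p+\eta$, then $\sigma_t[e_l]$ copies of $u+e_l$ for $l=1,\dots,5$, and copies of $u$ for the rest.

Next we place $p$. We follow it by entries with sum $T_1-p-\xi_t+b_tKw$, chosen in the same way. For $t=N-1$ these are $Z^*$ and copies of $\gamma_1,\gamma_2$. For $t<N-1$ they are $\mu$ fillers and copies of $\gamma_1,\gamma_2$, and one filler is $F$ exactly when $b_t=1$.

*Second part of the lists.* Fix $t$. By independence, at most one $j\in\{1,\dots,K-2\}$ uses $F$. Call it $j^*$, choosing $j^*$ arbitrarily in this range if there is none. Set
$$f_j=j\quad(j<j^*),\qquad f_{j^*}=K,\qquad f_j=K+1+j\quad(j>j^*).$$
Then $f_0=0$, $f_{K-1}=2K$, and $1\le f_j-f_{j-1}\le K$.

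Append to the list a representation of $j(q+\eta')+\zeta'+f_je_6$, up to a multiple of $w$. For $j=0$ use $\zeta'$. Otherwise use $\mu$ fillers: $j-1$ copies of $u'+q+\eta'$, then $\lfloor f_j/K\rfloor$ copies of $u'+Ke_6$, then $f_j\bmod K$ copies of $u'+e_6+w$, and copies of $u'$ for the rest. Then append $q$, followed by the analogous representation of $(K-1-j)(q+\eta')+\zeta'+(2K-f_j)e_6$.

Each of these two representations has $w$-coefficient at most $K-1$. If the list contains $F$, then $j\in\{0,j^*,K-1\}$, so both coefficients are zero. We may therefore insert copies of $w$ next to $q$ so that the total $w$-coefficient is $K$ before $q$ and $K-1$ after it.

The list now has sum $T$, and its entry $q$ starts at
$$T_1+Kw+j(q+\eta')+\zeta'+f_je_6 .$$
The gap between consecutive entries $q$ is $\eta'+(f_j-f_{j-1})e_6$, which is a sum of $\kappa$ links for $q$. So we have staircases in both directions. Every $q$ starts after $T_1$. Every $p$ ends by $T_1$, because $\xi_t$ increases with $t$ and the first part of the last list has sum $T_1$. Lemma 5 applies with $X=T_1$. □

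### 4.4. From a tiling to an independent set

Suppose that $B$ is tiled by $E$-boxes. Choose generic numbers
$$y_t\in(tp+\varepsilon,(t+1)p),\qquad z_j\in(jq+\varepsilon,(j+1)q).$$
The section $z=z_j$ has no $p\times p$ tile, and the section $y=y_t$ has no $q\times q$ tile. Lemma 3 applies to both.

Let *line* $(t,j)$ be the line $y=y_t$, $z=z_j$. The tiles it meets form row $t$ of the first section and row $j$ of the second. We call the line *flagged* if one of these tiles has $x$-side $F$.

**Lemma 8.** *For each $t$, at most one line $(t,j)$ with $2\le j\le K-3$ is flagged.*

*Proof.* Work in the section $y=y_t$. In its chain, the coefficient of $e_6$ is positive on links and zero on all other tiles. By Lemma 3(ii), its value at the markers increases strictly from $0$ to $2K$. By Lemma 3(iii), the markers in rows $2,\dots,K-3$ thus have different values, all strictly between $0$ and $2K$.

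A row has no link for $q$, so its coefficient of $e_6$ comes from the fillers $u'+Ke_6$ and $u'+e_6+w$. Since $T[e_6]=2K$, the number of the latter is a multiple of $K$. In a flagged row this number is less than $K$, because $T[w]=2K-1$, $F[w]=K$, and no length has a negative $w$-coefficient. Hence it is zero. The value at the marker is then a multiple of $K$, and so equals $K$. This can happen in at most one of the rows considered. □

**Lemma 9.** *There are a set $J$ of $mM$ consecutive indices in $\{1,\dots,I\}$ and vertices $v_2,\dots,v_{K-3}$ of $\Gamma$ such that line $(2i,j)$ is flagged whenever $i\in J$ and $v_j\in G_i$.*

*Proof.* We first examine one section $z=z_j$.

*The initial state.* Since $T[\zeta]=2$, the chain contains exactly two tiles of width $Z$ or $Z^*$. The form $x[e_2]-x[e_1]+x[e_4]-x[e_3]$ equals $Q-1$ on $Z$ and $-(Q-1)$ on $Z^*$. It vanishes on $T$ and on all other tiles of the chain. So there is one tile of each width.

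Reflecting this section in the $x$-direction does not change which widths occur in each row. We may therefore assume that $Z$ comes first. By Lemma 3(ii), $Z$ precedes marker 1 and $Z^*$ follows marker $N-2$.

Let $\sigma_t$ be the projection on $e_1,\dots,e_5$ of the sum of $Z$ and the links preceding marker $t$. Then $\sigma_0=S(r_0,0,0,0)$. For $1\le t\le N-2$, $\sigma_t$ is the projection of $\xi_t$.

*Bounds from the rows.* Both $\xi_t$ and $T-p-\xi_t$ are sums of fillers and neutral lengths. These have nonnegative integer coefficients of $e_1,\dots,e_5$ and $\gamma_1$, with the sole exception $F[e_5]=-1$. Comparison with $T$ gives
$$\xi_t[e_l]\in\{0,\dots,Q-1\}\quad(1\le l\le4),\qquad \xi_t[\gamma_1]\in\{0,\dots,M-2\}.\tag{6}$$
Moreover, $b_t=\xi_t[e_5]$ is an integer. Since $T[e_5]=0$, the row of marker $t$ is flagged whenever $b_t\ne0$.

*The steps.* Let $1\le t\le N-2$, and suppose that $\lambda$ of the $\kappa$ links between markers $t-1$ and $t$ are of the first type. They change $x[e_2]-x[e_1]$ by $(Q-1)(2\lambda-\kappa)/\kappa$. This is an integer, and $\kappa$ is coprime to $2(Q-1)$. Hence $\lambda\in\{0,\kappa\}$, and the sum of these links has the form (4) or (5).

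Consequently $\sigma_t=S(r,r',\theta,b_t)$ for integers $r,r',\theta$. A step (4) raises $\theta$ by 1, and a step (5) lowers it by 1. By (6), the four numbers
$$r,\qquad r+(Q-1)\theta,\qquad r',\qquad r'+(Q-1)(1-\theta)$$
lie in $[0,Q-1]$. So either $\theta=0$ and $r'=0$, or $\theta=1$ and $r=0$.

The two types of step therefore alternate, starting with (4). A step (4) moves the whole of $r$ to $r'$. A step (5) must have $l_1=r'$, and produces $r=Mr'-l_2Q\in[0,Q-1]$. By (2) and induction, the step from marker $2i-1$ to marker $2i$ has $l_1=r_{i-1}$ and $l_2=k_i$. It also has $b_{2i}=b_{2i-1}$.

It now follows from (4) and (5) that, for $1\le t\le N-2$, the residue
$$\xi_t[\gamma_1]-b_t-g_{\lfloor t/2\rfloor}\pmod M\tag{7}$$
is the same at consecutive markers, unless the chain has a tile of width $\gamma_1$ between them. There are at most $2(M-2)$ such tiles. Indeed, $x[\gamma_1]+x[\gamma_2]$ equals $2(M-2)$ on $T$, equals 1 on $\gamma_1$ and $\gamma_2$, and vanishes on the rest of $E$.

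*A common block.* Split $\{1,\dots,I\}$ into $2MK$ blocks of $mM$ consecutive indices, and discard the first and the last. To a block $J$ associate the rows $2i-1,2i$ with $i\in J$. By Lemma 3(iii), the markers of these rows are consecutive along the chain.

Say that $J$ is *spoiled* in a section if a tile of width $\gamma_1$ lies in the chain between two of these markers. Each such tile spoils at most one block. In the sections $z=z_2,\dots,z_{K-3}$ together, at most $2(M-2)(K-4)<2MK-2$ blocks are spoiled. Choose a block $J$ that is spoiled in none of them.

In the section $z=z_j$, the residue (7) is constant on the markers of $J$. Write it as $-v-1$. If one of these markers has $g_{\lfloor t/2\rfloor}=v$, then $b_t\ne0$, since otherwise $\xi_t[\gamma_1]\equiv-1\pmod M$, contrary to (6). As $b_{2i-1}=b_{2i}$, we obtain the following: if markers $2i-1,2i$ belong to $J$ and $v\in G_i$, then both their rows are flagged.

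In the first case of Lemma 3(iii) these are rows $2i-1,2i$, and we take $v_j=v$. In the second case they are rows $2i',2i'-1$, where $i'=I+1-i$. By (3), $G_{i'}=-G_i$, and we take $v_j=-v$. □

**Lemma 10.** *If $B$ can be tiled by $E$-boxes, then $\Gamma$ has an independent set of size $C-2$.*

*Proof.* Take $J$ and the $K-4=C-2$ vertices of Lemma 9. The edges $G_i$ with $i\in J$ are all the edges of $\Gamma$, and no vertex is isolated. If $v_j$ and $v_{j'}$ were equal or adjacent for some $j\ne j'$, one of these edges would contain both. Lines $(2i,j)$ and $(2i,j')$ would then both be flagged, contrary to Lemma 8. □

### 4.5. Complexity issues

The number $m$ is polynomial in the size of the Wang tiling instance, and $M$ has polynomially many bits. Hence so do $Q$, $r_0$ and all other parameters of Section 4.2. Lemma 2 turns $E$ and the sides of $B$ into 35 integers in polynomial time. By Lemmas 6, 7 and 10, the square can be tiled by the Wang tiles if and only if $B$ can be tiled by $E$-boxes. We are ready for the main result.

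**Theorem 1.** *For every fixed $d\ge32$, BT$d$ and FPLP$d$ are NEXP-complete under polynomial-time many-one reductions. In particular, neither problem is in NP.*

*Proof.* Membership is Remark 1. For $d=32$, take the brick whose sides are the elements of $E$. Let $\Pi$ be their product, and apply Lemma 1 to $B$, with $L$ any multiple of $\Pi$. The resulting box can be tiled if and only if the Wang instance is positive. It can be tiled if and only if it holds $n=VL^{29}/\Pi$ copies, where $V$ is the volume of $B$.

For $d>32$, add $d-32$ sides of length 1 to both the brick and the box. All elements of $E$ exceed 1, so the new sides must be aligned with each other, and the optimum does not change.

Finally, NP is closed under the reductions used, and $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem [4]. □

The freedom in the choice of $L$ also excludes additive approximations.

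**Theorem 2.** *Fix $d\ge32$ and $0<\tau<1$. For PLP$d$, it is NEXP-hard to compute a number that differs from $\mathrm{OPT}$ by at most $\mathrm{OPT}^{1-\tau}$. In particular, no polynomial-time algorithm does so.*

*Proof.* In the preceding proof take $L=(3V)^{\lceil1/\tau\rceil}\Pi$. This number has polynomially many bits, and it gives $n^{1-\tau}<n/(2V)$. By Lemma 1, $\mathrm{OPT}=n$ for a positive instance, and $\mathrm{OPT}\le n-n/V$ for a negative one. Comparing the computed number with $n-n/(2V)$ decides which case holds. □

## 5. Conclusions and further research needs

We have determined the complexity of packing, and of tiling, a box with identical bricks in every fixed dimension $d\ge32$. We close with some comments.

- Bin packing with a fixed number of weights and pallet loading in fixed dimension both have inputs made of a bounded number of integers. The first is polynomial [10], while the second, from dimension 32 on, has no polynomial certificates. A proof that planar pallet loading is in NP must therefore use an argument that fails in higher dimension.

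- The divisibility criteria of [2, 13] require the box to be large. For $d\ge32$, Theorem 1 shows that no criterion checkable in polynomial time can cover all boxes.

- The result on tilings does not depend on the restriction to orthogonal rotations. Suppose that a tiling contained copies not parallel to the axes. Their union would be a finite union of axis-parallel boxes, and near its lexicographically smallest point it would be an orthant. One of these copies would have a vertex there. Its cone at that vertex is congruent to the orthant and contained in it, so the two are equal, a contradiction.

- A pseudopolynomial algorithm for PLP$d$ with $d\ge32$ would run in exponential time, and would therefore imply $\mathrm{EXP}=\mathrm{NEXP}$.

- Only three directions are active in the construction. The other 29 serve to hold the unused sides of the brick. Each length saved in Section 4.2 would lower the dimension by one, and we do not expect 32 to be best possible.

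- The cases $d=2$ and $d=3$, which matter most in practice, remain open for PLP$d$. A brick then has too few sides for our construction, and a different idea seems necessary.
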